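# EDGE ESTIMATION WHEN THE SAMPLING POINTS ARE NOT OBSERVED

Claude

*Autonomous unpublished manuscript*

Each of the $n$ grey levels of a noisy $N$-dimensional image is measured at a uniformly distributed point of its pixel, and this point is not recorded. The object is a boundary fragment of smoothness $\gamma>1$, and its grey level is an unknown function with values in $[a,1]$, $0<a<1$. For i.i.d. noise with any given law we find the optimal rate of edge estimation, in the measure of symmetric difference and in the Hausdorff metric. The rate depends on the law. In the first metric it is

1) $n^{-\gamma(N+1)/(N(2\gamma+N-1))}$ for Laplace noise, uniform noise or no noise,
2) a slower power of $n$, determined by a ratio of elliptic integrals, for Cauchy noise, and
3) $n^{-1/N}\exp\{-(c+o(1))\log n/\log\log n\}$ for Gaussian noise, with an explicit $c$ that does not depend on the variance.

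One estimator attains these three rates without knowing the law. If the grey level is Hölder continuous of any known order, the first rate is optimal for every noise law.

*Key words and phrases:* Boundary fragment, deconvolution, harmonic measure, jittered design, optimal convergence rates.

**1. Introduction.** In edge estimation one recovers a set $G\subset[0,1]^N$ from noisy values of an image that jumps across $\partial G$. If the edge has smoothness $\gamma>1$, the design matters. With observations at the centres of $n$ pixels, the worst-case error is at least of the order of the pixel width $n^{-1/N}$. With one uniformly distributed point in each pixel, the optimal rate in the measure of symmetric difference is $n^{-\gamma/(\gamma+N-1)}$, for Laplace and Gaussian noise alike (Korostelev and Tsybakov (1993), Tsybakov (1994)).

In his first concluding remark, Tsybakov (1994) supports the random design on the ground that one does not really know where in a pixel a measurement was made. His estimators, however, are functions of these very locations. We ask what can be achieved when they are indeed unknown.

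The answer is conveniently described on the scale of rates

$$n^{-\frac{\gamma(2+s(N-1))}{N(2\gamma+s(N-1))}},\qquad 0\le s\le 2 .$$

The regular grid corresponds to $s=0$ and the recorded random design to $s=2$. We show that, for boundary fragments and i.i.d. noise, the unrecorded design always improves on the regular grid and never gets beyond $s=1$. When the grey level is an arbitrary function with values in $[a,1]$, its place in this range depends on the noise. Laplace noise gives $s=1$. Cauchy noise gives a value of $s$ equal to a harmonic measure, and every $s\in(0,1)$ occurs. Gaussian noise of any positive variance leaves only a subpolynomial gain over the regular grid. Continuity of the grey level restores a polynomial gain: for Gaussian noise, a modulus of continuity of order $|\log t|^{-\beta}$ gives $s=2\beta/(2\beta+1)$, up to a factor $n^{o(1)}$.

We know of no earlier treatment of this problem. Later work on optimal boundary detection, such as Li and Ghosal (2017) and Kim and Ohn (2026), uses the design points. Hall and Raimondo (1997, 1998) obtain sub-pixel accuracy on a regular grid for random lines and on average along curves, but such accuracy cannot be uniform over a Hölder class. Our model has design errors of the type of Berkson (1950), and its gain over the grid is a form of dithering (Roberts (1962)).

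The proofs lead to the estimation of the mass of an atom from noisy data. Cai and Jin (2010) and Gugushvili, van Es and Spreij (2011) study that problem under smoothness conditions on the rest of the distribution, whereas here the rest is arbitrary but separated from the atom. We use the modulus of continuity of Donoho and Liu (1991) and a duality theorem of Polyanskiy and Wu (2021), who also evaluate such moduli by complex analysis. Chebyshev polynomials were used to exploit a gap at the origin by Wu and Yang (2019). For harmonic measure as the exponent of stability in analytic continuation, see Trefethen (2020). Piecewise-polynomial fitting and column-by-column processing come from Korostelev and Tsybakov (1993).

**2. Statistical Model.** Let $N\ge2$, $k=N-1$ and $n=m^N$. Divide $[0,1]^N$ into cubic pixels $\Delta_1,\dots,\Delta_n$ of side $1/m$, and let

$$Y_i=f(X_i)I\{X_i\in G\}+\xi_i,\qquad i=1,\dots,n .$$

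Here $X_i$ is uniform on $\Delta_i$, the $\xi_i$ are copies of a variable $\xi$ with law $P$ and characteristic function $\varphi$, and all these variables are independent. No moments of $\xi$ are required. The function $f$ belongs to the class $\mathcal F$ of Borel functions with values in $[a,1]$, where $0<a<1$. *Only $Y_1,\dots,Y_n$ are observed.*

Let $S=\{0\}\cup[a,1]$, and for a probability measure $\pi$ on $S$ put $\theta(\pi)=\pi([a,1])$. Then $Y_i$ has a law $\pi_i*P$, where $\theta(\pi_i)$ is the fraction of $\Delta_i$ covered by $G$. With $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, define

$$\omega(\delta)=\sup\{\theta(\pi')-\theta(\pi):\ H(\pi*P,\pi'*P)\le\delta\}.$$

This function is nondecreasing and at most 1. It is continuous for $\delta>0$, because joint convexity of $H^2$ makes $\omega(\sqrt{\cdot}\,)$ concave. The Bernoulli laws with parameters $1/2$ and $(1+\delta)/2$ are at Hellinger distance at most $\delta$, so

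$$\omega(\delta)\ge\delta/2,\qquad 0<\delta\le1. \tag{2.1}$$

**3. Assumptions on the Set $G$.** Fix $\gamma>1$, $L>0$ and $0<h<1/2$. Polynomials on $[0,1]^k$ will always have degree less than $\gamma$. Let $\mathcal G$ be the class of boundary fragments

$$G=\{(x,x_N)\in[0,1]^k\times[0,1]:\ x_N\le g(x)\}$$

such that $h\le g\le1-h$, $g$ has continuous derivatives of all orders less than $\gamma$, and $g(z)$ differs from the Taylor polynomial at $x$ by at most $L|z-x|^\gamma$ for all $x,z$. These Taylor polynomials are uniformly bounded on the cube. Hence their coefficients are bounded and the functions $g$ are uniformly Lipschitz. The numbers $\gamma,L,h,a$ are known.

The loss $d$ is either $d_1(G,G')=\mathrm{mes}(G\triangle G')$ or the Hausdorff metric $d_\infty$. Put $A=1$ for $d_1$ and $A=\log n$ for $d_\infty$. For $0<w\le1$ let

$$\ell(w)=\lceil(m^{\gamma-1}w)^{1/\gamma}\rceil,\qquad \delta(w)=A^{1/2}(m^{\gamma-1}w)^{-k/(2\gamma)}.$$

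Over a distance of $\ell(w)$ pixels the edge is polynomial to within $O(w)$ pixel widths. The rate of our problem will be

$$\psi_n=w_n/m,\quad\text{where } w_n\in(0,1] \text{ is the unique root of }\ w=\omega(\delta(w)). \tag{3.1}$$

If $\omega(\delta)$ is replaced by $\delta^s$, this gives

$$\psi_n(s)=\big(A^s m^{-2-sk}\big)^{\gamma/(2\gamma+sk)},$$

which for $d_1$ is the scale of Section 1. Let $w^\circ=m\psi_n(1)$, so that $\delta(w^\circ)=w^\circ$.

Throughout, $n$ is large. Positive constants $c,C$ may depend on $P$ and on the fixed parameters, but not on $n,f,G$. By (2.1), $w_n\ge w^\circ/2$. Since $w^\circ$ decreases polynomially, for all $w\in[w^\circ/2,1]$ we have

$$m^{-k/2}\le\delta(w)\le n^{-c},\qquad n^c\le\ell(w)\le2m^{1-1/\gamma},\qquad A\le\delta(w)^2\ell(w)^k\le2^kA. \tag{3.2}$$

An event has *overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$, uniformly in $f$ and $G$.

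**4. The Estimator and Its Convergence Rate (the Case of a Known Noise Law).** The pixels form vertical columns indexed by $j\in\{1,\dots,m\}^k$. Column $j$ has base $D_j\subset[0,1]^k$ with centre $z_j$. Call a column, and its pixels, odd or even according to the parity of $j_1$. Split $\{1,\dots,m\}$ into intervals with lengths between $\ell$ and $2\ell$. Their products group the bases into boxes, which we call $\ell$-blocks. The odd pixels above height $1-h$ supply at least $cn$ independent copies of $\xi$. Let $\hat P$ be their empirical law.

*First step.* Put $U_i=\arctan Y_i$ and

$$\hat t=\tfrac12\int(\arctan y+\arctan(y+a))\,\hat P(dy).$$

On each $\ell(1)$-block $B$, let $\tilde g$ be a polynomial $Q$ with coefficients in $m^{-1}\mathbb Z\cap[-m,m]$ that maximizes

$$\Gamma(Q)=\sum(U_i-\hat t).$$

The sum runs over the odd pixels above $B$ whose centres lie under the graph of $Q$. Lemma 1 below gives a constant $J$ such that, with overwhelming probability,

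$$|g(x)-\tilde g(z_j)|\le(J-1)/m\quad\text{for all } j \text{ and all } x\in D_j. \tag{4.1}$$

Let $W_j$ be the set of pixels of column $j$ whose centres are within $J/m$ of the height $\tilde g(z_j)$. Let $\nu_j$ be the number of pixels of the column below $W_j$.

*Second step.* Take a number $w$ and functions $T_j$, called scores, such that for $u\in S$

$$|ET_j(u+\xi)-I\{u\ne0\}|\le Cw,\qquad ET_j^2(u+\xi)\le\frac{Cw^2}{\delta(w)^2},\qquad \|T_j\|_\infty\le\frac{Cw}{\delta(w)^2}. \tag{4.2}$$

For each even column put

$$Z_j=\frac1m\Big(\nu_j+\sum_{i\in W_j}T_j(Y_i)\Big).$$

*Third step.* On each $\ell(w)$-block, let $\hat g$ be the polynomial $Q$ minimizing $\sum(Z_j-\bar Q_j)^2$ over the even columns of the block. A bar denotes the mean over $D_j$. Truncate $\hat g$ to $[0,1]$, and let $G_n^*$ be the closure of the set under its graph.

THEOREM 1. *For every $P$, scores satisfying (4.2) with $w=w_n$ exist. The resulting estimator satisfies, for $d=d_1$ or $d=d_\infty$ with the corresponding $A$,*

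$$\sup_{f\in\mathcal F,\,G\in\mathcal G}E\,d^q(G_n^*,G)=O(\psi_n^q),\qquad\forall\,q>0 .$$

The theorem follows from the next three lemmas, Lemma 2 being applied with $\delta=\delta(w_n)$.

LEMMA 1. *There is a constant $J$, not depending on $P$, for which (4.1) has overwhelming probability.*

*Proof.* Let $\mu=E\arctan\xi$ and $\rho=E\arctan(\xi+a)-\mu>0$. Then $EU_i=\mu$ for pixels outside $G$, and $EU_i\ge\mu+\rho$ for pixels inside $G$. The derivative of $\arctan$ varies by a factor of at most 3 on any unit interval, so $\mu\le EU_i\le\mu+3\rho/a$ for all pixels. By Hoeffding's inequality we may restrict attention to the event $|\hat t-\mu-\rho/2|\le\rho/4$.

Let $\ell=\ell(1)$ and fix a block $B$. Rounding a Taylor polynomial gives an admissible $Q_0$ with $|Q_0-g|\le C_0/m$ on $B$. All but at most $C_1\ell^k$ pixels above $B$ lie entirely on the side of the edge that $Q_0$ assigns to their centres. The constants $C_0,C_1$ do not depend on $P$. If $Q$ and $Q_0$ classify exactly $\nu$ odd pixels above $B$ differently, then

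$$\Gamma(Q)-\Gamma(Q_0)\le-\rho\nu/4+4\rho C_1\ell^k/a+\textstyle\sum\pm(U_i-EU_i),$$

where the sum has $\nu$ terms with nonrandom signs. For $\nu\ge32C_1\ell^k/a$ the right side is negative, except with probability $\exp(-c\ell^k)$. There are polynomially many pairs $(B,Q)$. So with overwhelming probability $\nu<32C_1\ell^k/a$ for the maximizer in every block.

Let $v=\sup_B|\tilde g-Q_0|$. By Markov's inequality for polynomials, $|\tilde g-Q_0|\ge v/2$ on a sub-box with sides proportional to those of $B$. Each odd column there contributes at least $m\min(v,h)/2-1$ to $\nu$. Hence $v\le C_2/m$, with $C_2$ independent of $P$. As $g$ is Lipschitz, (4.1) follows. ∎

LEMMA 2. *For $0<\delta\le1$ and $\omega=\omega(\delta)$ there is a function $T$ such that, for all $u\in S$,*

$$|ET(u+\xi)-I\{u\neq0\}|\le42\omega,\qquad ET^2(u+\xi)\le40\omega^2/\delta^2,\qquad\|T\|_\infty\le\omega/\delta^2 .$$

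*Proof.* The probability measures on $S$ form a convex, weakly compact set. The functional $\theta$ is affine, and it is weakly continuous because $a>0$. So is $\pi\mapsto\int T\,d(\pi*P)$ for every bounded continuous $T$. Under these conditions Proposition 4 of Polyanskiy and Wu (2021) states that

$$\inf_T\sup_\pi\Big\{\Big|\theta(\pi)-\int T\,d(\pi*P)\Big|+\delta\sqrt{\mathrm{Var}_{\pi*P}T}\Big\}\le\sup\{\theta(\pi')-\theta(\pi):\chi^2(\pi'*P\,\|\,\pi*P)\le\delta^2\},$$

the infimum being over bounded continuous $T$. The right side is at most $\omega$, since $H^2\le\chi^2$. Taking point masses for $\pi$, we obtain a $T$ with bias at most $2\omega$ and standard deviation at most $2\omega/\delta$ at every $u\in S$. By (2.1), its second moment is at most $4\omega^2/\delta^2+9\le40\omega^2/\delta^2$. Truncation at $\pm\omega/\delta^2$ changes its mean by at most $40\omega$. ∎

We state the third lemma in a form that permits data-dependent scores. Expectations in (4.2) are then taken over $\xi$ only.

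LEMMA 3. *Let $w\in[w^\circ/2,1]$ and the scores be functions of the odd observations, and let $\bar w$ be nonrandom. Suppose that, with overwhelming probability, $w\le\bar w$ and (4.2) holds for every even $j$, for $u=0$ and for all values $u$ of $f$ on the pixels of $W_j$. Then $E\,d^q(G_n^*,G)\le C_q(\bar w/m)^q$ for all $q>0$.*

*Proof.* The loss is bounded and $\bar w/m\ge1/(2n)$, so we may discard the exceptional events. Condition on odd observations for which the hypotheses and (4.1) hold. Write $\psi=w/m$, $\delta=\delta(w)$ and $\ell=\ell(w)$.

Pixels below $W_j$ are inside $G$ and those above it are outside. Thus $m\bar g_j=\nu_j+\sum_{i\in W_j}\theta(\pi_i)$. The $Z_j$ are independent, and (4.2) gives

$$|EZ_j-\bar g_j|\le C\psi,\qquad \mathrm{Var}\,Z_j\le C\psi^2/\delta^2,\qquad|Z_j-EZ_j|\le C\psi/\delta^2 .$$

Fix a block $B$ and a Taylor polynomial $Q$ with $|g-Q|\le C\psi$ on $B$. Rescale $B$ to the unit cube. Since $\ell\to\infty$, the normalized Gram matrix of the least squares problem converges to the Gram matrix of the monomials in $L_2([0,1]^k)$, which is nonsingular. So, before truncation, each coefficient of $\hat g-Q$ has the form $\sum_j v_j(Z_j-\bar Q_j)$ with $|v_j|\le C\ell^{-k}$.

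Such a sum has mean $O(\psi)$. By (3.2), its variance is at most $C\psi^2/A$ and its centred terms are bounded by $C\psi/A$. Bernstein's inequality yields

$$\Pr\{\sup_B|\hat g-g|>Ct\psi\}\le Ce^{-At},\qquad t\ge1 .$$

For $d_1$, use $d_1(G_n^*,G)\le\sum_B\mathrm{mes}(B)\sup_B|\hat g-g|$ and Jensen's inequality. For $d_\infty$, use $d_\infty(G_n^*,G)\le\sup|\hat g-g|$ and sum the probabilities over the at most $n$ blocks. ∎

**5. The Convergence Rates for Particular Noise Laws.** For $b>0$ put $x_1=e^{\pi a/b}$, $x_2=e^{\pi/b}$ and

$$\sigma(b)=\int_1^{x_1}\frac{dx}{\sqrt{x(x_1-x)(x_2-x)}}\Big/\int_0^{x_1}\frac{dx}{\sqrt{x(x_1-x)(x_2-x)}} .$$

This is a continuous function with limits 1 as $b\to0$ and 0 as $b\to\infty$. Let $\Pi_b$ be the strip $|\mathrm{Im}\,z|<b$, and put

$$\kappa=\log\frac{1+\sqrt a}{1-\sqrt a},\qquad c_0=\frac{\kappa(N-1)(\gamma-1)}{2N\gamma}.$$

THEOREM 2. *The following statements hold for both metrics.*

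*(i) If $\xi$ is bounded below, or if $|\varphi(t)|\ge c\exp(-C|t|^\alpha)$ for some $0<\alpha<1$ and all $t$, then $\psi_n\asymp\psi_n(1)$.*

*(ii) Let $P$ have a density $p$ that extends holomorphically to $\Pi_b$. Suppose that for each compact $K\subset\Pi_b$ we have $|p(y-z)|\le C_Kp(y)$ for $y\in\mathbb R$, $z\in K$. Suppose also that $\varphi$ has no zeros and $\log|\varphi(t)|\sim-b|t|$ as $|t|\to\infty$. Then $\psi_n=n^{o(1)}\psi_n(\sigma(b))$. For the Cauchy law $\varphi(t)=e^{-b|t|}$, moreover, $\psi_n\asymp\psi_n(\sigma(b))$.*

*(iii) If $\varphi(t)=\exp(-|bt|^\alpha)$ with $b>0$ and $1<\alpha\le2$, and $\alpha^*=\alpha/(\alpha-1)$, then*

$$\psi_n=n^{-1/N}\exp\Big\{-(\alpha^*c_0+o(1))\frac{\log n}{\log\log n}\Big\}. \tag{5.1}$$

*(iv) For every $P$, $\psi_n$ is at most the right side of (5.1) with $\alpha^*=1$.*

REMARKS.

1) Part (i) covers the Laplace and uniform laws and $\xi\equiv0$. Part (ii) covers the standard logistic law ($b=\pi$) and Student's law with $\nu$ degrees of freedom ($b=\sqrt\nu$). Gaussian noise is the case $\alpha^*=2$ of (iii).

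2) The symmetric stable laws exhibit all three regimes, according as their index is below, equal to or above 1.

*Proof of Theorem 2.* Let $\mathbb H$ be the real Sobolev space with norm $\|V\|^2=\int(V^2+V'^2)$. Note that $\|V\|_\infty\le\|V\|$. Put

$$e_P(V)=\sup_{u\in S}\Big|\int V(u+y)P(dy)-I\{u=0\}\Big| .$$

In each case we specify a function $\bar\omega$ and construct, for all small $\delta$, a $V\in\mathbb H$ with

$$e_P(V)+\delta\|V\|_\infty\le\bar\omega(\delta),\qquad\delta\|V\|\le\bar\omega(\delta)\log(1/\delta). \tag{5.2}$$

The first inequality implies $\omega\le2\bar\omega$, because $\int|d\mu-d\mu'|\le2H(\mu,\mu')$. The second is needed in Section 6. We usually start from a real function $F$ and define $V$ by its Fourier transform, $\hat V=\hat F/\varphi$ on the support of $\hat F$ and zero elsewhere. Then $EV(u+\xi)=F(u)$.

*(i).* If $y_0$ is the smallest point of the support of $P$, take a smooth $V$ supported in $(y_0-a,y_0+a)$ with $EV(\xi)=1$. Under the other hypothesis, take a Gevrey function $F$ supported in $(-a,a)$, with $F(0)=1$ and $|\hat F(t)|\le C\exp(-|t|^{\alpha'})$ for some $\alpha'\in(\alpha,1)$. Either way $V\in\mathbb H$ and $e_P(V)=0$. So (5.2) holds with $\bar\omega=C\delta$, and (2.1) gives $\omega\asymp\delta$.

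*(ii), upper bound on $\omega$.* Let $\Omega=\Pi_b\setminus[a,1]$. Let $U$ be the bounded harmonic function on $\Omega$ with boundary values 0 on the slit and 1 on the two lines. The map $x=e^{\pi z/b}$, followed by the Schwarz–Christoffel integral in the definition of $\sigma$, takes the upper half of the strip onto a rectangle. Its vertical sides are the images of the slit and of the upper line. By reflection, $U$ is an affine function of the abscissa in this rectangle. Therefore $U(0)=\sigma(b)=:\sigma$.

Let $\Phi$ map $\Omega$ conformally onto an annulus $1<|\zeta|<R$, with $|\Phi|=R^U$ and $\Phi(0)>0$. By uniqueness, $\Phi(\bar z)=\overline{\Phi(z)}$. The boundary values on the two sides of the slit are thus reciprocal, and $\Phi^r+\Phi^{-r}$ extends holomorphically to $\Pi_b$ for every integer $r$. Take $r=\lceil\log(1/\delta)/\log R\rceil$ and

$$F(z)=e^{-z^2}\,\frac{\Phi(z)^r+\Phi(z)^{-r}}{R^{r\sigma}+R^{-r\sigma}} .$$

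Then $F(0)=1$, $|F|\le2\delta^\sigma$ on $[a,1]$, and $|F(z)|\le C\delta^{\sigma-1}e^{-(\mathrm{Re}\,z)^2}$ in the strip. A shift of the contour gives $|\hat F(t)|\le C\delta^{\sigma-1}e^{-b|t|}$.

Carry out this construction with any $b'>b$ in place of $b$. Then $|\hat V(t)|\le C\delta^{\sigma(b')-1}e^{-c|t|}$, and (5.2) holds with $\bar\omega=C\delta^{\sigma(b')}$.

For the Cauchy law keep $b'=b$. By Schwarz reflection $\Phi$ extends, with $|\Phi|\le R^2$, to $0<|\mathrm{Im}\,z|<2b$. So $\Phi'$ is bounded on the lines $\mathrm{Im}\,z=\pm b$. Hence $V_0(y)=F(y+\mathrm ib)+F(y-\mathrm ib)$ satisfies $\|V_0\|_\infty\le C\delta^{\sigma-1}$ and $\|V_0\|\le Cr\delta^{\sigma-1}$. Since $\hat V_0=2\cosh(bt)\hat F$,

$$\hat V(t)=\hat V_0(t)/(1+e^{-2b|t|}).$$

By Wiener's lemma, $V$ is the convolution of $V_0$ with a fixed finite signed measure. This proves (5.2) with $\bar\omega=C\delta^\sigma$.

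*(iii) and (iv), upper bound on $\omega$.* Let $Q$ be a real polynomial in one variable, of degree $r$, with $Q(0)=1$ and all zeros in $[a,1]$. For $0<\lambda\le1$ put

$$F(x)=Q(x)\Big(\frac{\sin\lambda x}{\lambda x}\Big)^{r+1}. \tag{5.3}$$

As $|Q(x)|\le(1+|x|/a)^r$, the $L_2$ norm of $F$ is at most $(C/\lambda)^{r+1}$. By the Paley–Wiener theorem, $\hat F$ vanishes for $|t|>(r+1)\lambda$.

In case (iii) take $\lambda=r^{-1/\alpha^*}$, so that $1/\varphi\le e^{Cr}$ on the support of $\hat F$. In case (iv) put $\alpha^*=1$ and take $\lambda=t_0/(r+1)$, where $t_0\le1$ is such that $|\varphi|\ge1/2$ on $[-t_0,t_0]$. In both cases

$$\|V\|\le C^rr^{r/\alpha^*}. \tag{5.4}$$

If $Q$ is the normalized Chebyshev polynomial of $[a,1]$, then $e_P(V)\le1/\cosh(\kappa r)$. Let $\Lambda=\log(1/\delta)/\log\log(1/\delta)$ and $r=\lfloor(1-\varepsilon)\alpha^*\Lambda\rfloor$, with $\varepsilon>0$ small. Then $\delta\|V\|\le\delta^{\varepsilon+o(1)}$, so (5.2) holds with $\bar\omega=\exp\{-(1-2\varepsilon)\alpha^*\kappa\Lambda\}$.

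*Lower bounds on $\omega$.* In cases (ii) and (iii), take $T$ from Lemma 2 and put

$$F(z)=1-\int T(y)p(y-z)\,dy,\qquad M=\omega/\delta\ge1/2 .$$

We may assume $\omega\le1/84$. Then $|F(0)|\ge1/2$, $|F|\le42\omega$ on $[a,1]$, and $ET^2(\xi)\le40M^2$.

In case (ii), $F$ is holomorphic in $\Pi_b$, and $|F|\le C_KM$ on each closed rectangle $K\subset\Pi_b$. Let $K$ contain $[0,1]$ in its interior, and let $\sigma_K$ be the harmonic measure of $\partial K$ at 0 in $K\setminus[a,1]$. The two-constants theorem gives

$$1/2\le(42\omega)^{1-\sigma_K}(C_KM)^{\sigma_K},$$

that is, $\omega\ge c_K\delta^{\sigma_K}$. As $K$ exhausts the strip, $\sigma_K\downarrow\sigma$. Together with the upper bound this gives $\omega=\delta^{\sigma+o(1)}$.

For the Cauchy law, $T_1(y)=T(y)/(y+\mathrm i)$ has $L_2$ norm at most $CM$, and

$$1-F(z)=(z+\mathrm i)\int T_1(y)p(y-z)\,dy+\int T_1(y)(y-z)p(y-z)\,dy .$$

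Both $p(x)$ and $xp(x)$ are linear combinations of $(x\pm\mathrm ib)^{-1}$. Cauchy integrals of $T_1$ have $L_2$ norm at most $CM$ on every horizontal line off the real axis. Hence, uniformly in $b/2\le b'<b$,

$$\int|F(x\pm\mathrm ib')|^2(1+x^2)^{-1}dx\le CM^2 .$$

On the two boundary lines, the harmonic measure of $\Pi_{b'}\setminus[a,1]$ at 0 is dominated by that of $\Pi_{b'}$, whose density is at most $C/(1+x^2)$. The function $F$ is bounded in $\Pi_{b'}$, and $\log|F|\le\log M+|F|^2/M^2$. By subharmonicity,

$$\log\tfrac12\le(1-\sigma(b'))\log(42\omega)+\sigma(b')\log M+C .$$

Letting $b'\uparrow b$ gives $\omega\ge c\delta^\sigma$.

In case (iii), $\xi$ is conditionally centred normal with a random variance $W$ satisfying $Ee^{-tW}=\exp(-ct^{\alpha/2})$. For integers $r\ge1$,

$$EW^{-r}=\frac1{(r-1)!}\int_0^\infty t^{r-1}\exp(-ct^{\alpha/2})\,dt\le C^rr^{r(2/\alpha-1)} .$$

Summing the exponential series gives $Ee^{|z|^2/W}\le C\exp(C|z|^{\alpha^*})$. The normal density $p_W$ of variance $W$ satisfies $\int|p_W(y-z)|^2p_W(y)^{-1}dy=e^{|z|^2/W}$. Thus $F$ is entire, and by the Cauchy–Schwarz inequality $|F(z)|\le CM\exp(C|z|^{\alpha^*})$.

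Let $F_r$ be the Taylor polynomial of $F$ of degree $r$ at the point 1. For large $r$, Cauchy's estimates on the circle of radius $r^{1/\alpha^*}$ about 1 give

$$|F(x)-F_r(x)|\le MC^rr^{-r/\alpha^*}(1-x)^r,\qquad0\le x\le1 .$$

By the extremal property of Chebyshev polynomials, $|F_r(0)|\le e^{\kappa r}\max_{[a,1]}|F_r|$. Since $e^\kappa(1-a)\le4$ and $|F(0)|\ge1/2$, we conclude that

$$\omega(\delta)\ge c\,\big(e^{\kappa r}+\delta^{-1}C^rr^{-r/\alpha^*}\big)^{-1},\qquad r\ge r_0, \tag{5.5}$$

where $c,C,r_0$ do not depend on $a$. With $r=\lceil(1+\varepsilon)\alpha^*\Lambda\rceil$, this and the upper bound show that $\log(1/\omega)\sim\alpha^*\kappa\Lambda$.

It remains to substitute in (3.1). For (i) and (ii) this is immediate from (3.2). For (iii) and (iv), compare the two sides of (3.1) at $w=\exp(-t\log n/\log\log n)$ with $t>0$ fixed. At such $w$ we have $\kappa\log(1/\delta(w))\sim c_0\log n$, which gives the assertions. ∎

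*Examples.* Let $N=2$, $\gamma=2$ and $d=d_1$. The rate is $n^{-2/3}$ with recorded points and $n^{-1/2}$ on the regular grid. With unrecorded points we obtain the following.

1) For Laplace noise, $\psi_n\asymp n^{-3/5}$.

2) For Cauchy noise, $\psi_n\asymp n^{-(2+\sigma)/(4+\sigma)}$. If $b=1$ and $a=1/2$, then $\sigma\approx0.713$ and the rate is about $n^{-0.576}$.

3) For Gaussian noise, $\psi_n=n^{-1/2}\exp\{-(\kappa/4+o(1))\log n/\log\log n\}$.

**6. The Estimators for Unknown Noise and for Continuous Grey Levels.** Only the second step of the procedure uses $P$. We can replace $P$ by $\hat P$, as is done in deconvolution with an auxiliary noise sample (Neumann (1997)).

Put $\eta=n^{-1/2}\log n$. Let $w$ be the smallest of the numbers $w^\circ,2w^\circ,4w^\circ,\dots$ not exceeding 1 for which some $V$, in a fixed countable dense subset of $\mathbb H$, satisfies

$$e_{\hat P}(V)+\delta(w)\|V\|_\infty+\eta\|V\|<w. \tag{6.1}$$

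Use this $w$ and the scores $T_j=1-V$, with the first such $V$. If there is no such number, take $w=1$ and $T_j=0$.

THEOREM 3. *This estimator does not depend on $P$. For each fixed $P$ as in (i), (ii), (iii) or (iv) of Theorem 2, and every $q>0$, the quantity $\sup_{\mathcal F,\mathcal G}(E\,d^q(G_n^*,G))^{1/q}$ obeys the upper bound given there for $\psi_n$. In particular, it is $O(\psi_n)$ in case (i) and for Cauchy noise.*

*Proof.* Point evaluations have norm at most 1 on the Hilbert space $\mathbb H$. So the norm of $\hat P-P$, as a functional on $\mathbb H$, has expectation $O(n^{-1/2})$. By the bounded differences inequality it is at most $\eta$ with overwhelming probability. The norm of $\mathbb H$ is translation invariant, so on this event

$$|e_{\hat P}(V)-e_P(V)|\le\eta\|V\|\quad\text{for all } V.$$

Then (6.1) implies (4.2), because $\delta(w)\le w\le1$ for $w\ge w^\circ$.

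By (3.2), $\eta\log(1/\delta(w))\le\delta(w)$. The function in (5.2) therefore makes the left side of (6.1) at most $3\bar\omega(\delta(w))$. Hence (6.1) has a solution for every candidate $w>3\bar\omega(\delta(w))$. Solving this inequality with the functions $\bar\omega$ of Section 5 gives a nonrandom bound $\bar w$ of the required size, and Lemma 3 applies. ∎

Next we restrict the grey level. Fix $L_1>0$. Let $\mathcal F_\beta$ and $\mathcal F^{\log}_\beta$ consist of those $f\in\mathcal F$ with $|f(x)-f(x')|\le\varpi(|x-x'|)$, where respectively

$$\varpi(t)=L_1t^\beta\quad(0<\beta\le1),\qquad\varpi(t)=L_1(\log(e+1/t))^{-\beta}\quad(\beta>0).$$

The parameters $\beta$ and $L_1$ are known.

THEOREM 4. *For either metric the following hold for all $q>0$.*

*(i) There is an estimator, not depending on $P$, such that for every fixed $P$*
$$\sup_{f\in\mathcal F_\beta,\,G\in\mathcal G}E\,d^q(G_n^*,G)=O(\psi_n(1)^q).$$

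*(ii) If $P$ is a known nondegenerate centred Gaussian law and $s=2\beta/(2\beta+1)$, there is an estimator such that*
$$\sup_{f\in\mathcal F^{\log}_\beta,\,G\in\mathcal G}E\,d^q(G_n^*,G)\le n^{o(1)}\psi_n(s)^q .$$

*Proof.* We first estimate $f$ near the edge. Let $r_1=\lceil2N/\beta\rceil$, and let $\tilde\varphi$ be the characteristic function of $\hat P$. Let $t$ be the largest of $2^{-1},\dots,2^{-n}$ such that $|\tilde\varphi(lt)|\ge1/2$ for $l=1,\dots,r_1$. By Hoeffding's inequality, with overwhelming probability $|\tilde\varphi-\varphi|\le\eta$ at all the points examined. Then $t$ exists and $t\ge c$.

For even $j$, consider the odd pixels with centres within $m^{-1/2}$ of the point $(z_j,\tilde g(z_j)-m^{-1/3})$. Under (4.1) there are at least $cm$ of them, and they lie in $G$ because $g$ is Lipschitz. Let $E_j$ be the mean of $e^{\mathrm itY_i}$ over these pixels. Only polynomially many choices of $t$ and of the set of pixels can occur. So with overwhelming probability all the corresponding means are within $m^{-1/4}$ of their expectations.

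Let $\hat u_j$ minimize $|e^{\mathrm itu}-E_j/\tilde\varphi(t)|$ over $u\in[a,1]$. It follows that every value $u$ of $f$ on the pixels of $W_j$ satisfies

$$|u-\hat u_j|\le C\big(m^{-1/4}+\varpi(2m^{-1/3})\big). \tag{6.2}$$

For (i), write

$$F_j(u)=\Big(\frac{e^{\mathrm itu}-e^{\mathrm it\hat u_j}}{1-e^{\mathrm it\hat u_j}}\Big)^{r_1}=\sum_{l=0}^{r_1}c_{jl}e^{\mathrm iltu},\qquad T_j(y)=1-\mathrm{Re}\sum_{l=0}^{r_1}\frac{c_{jl}e^{\mathrm ilty}}{\tilde\varphi(lt)} .$$

The coefficients are bounded, so $T_j$ is bounded and $ET_j(u+\xi)=1-\mathrm{Re}\,F_j(u)+O(\eta)$. We have $F_j(0)=1$, while $|F_j(u)|\le Cm^{-\beta r_1/4}\le Cn^{-1/2}$ for $u$ as in (6.2). Since $\eta\le w^\circ=\delta(w^\circ)$, Lemma 3 applies with $w=w^\circ$.

For (ii), let $\delta=\delta(m\psi_n(s))$, so that $m\psi_n(s)=\delta^s$, and put

$$r=\Big\lceil\frac{\log(1/\delta)}{(\beta+1/2)\log\log n}\Big\rceil. \tag{6.3}$$

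Use (5.3) with $Q(x)=(1-x/\hat u_j)^r$ and $\lambda=r^{-1/2}$, and let $T_j=1-V$. The bias vanishes at 0. At the points $u$ of (6.2) it is at most $(C(\log n)^{-\beta})^r=\delta^{s+o(1)}$. By (5.4), $\delta\|V\|_\infty\le\delta C^rr^{r/2}=\delta^{s+o(1)}$. Since $\delta(\cdot)$ is decreasing, Lemma 3 applies with a nonrandom $w\ge\delta^s$ of size $\delta^{s+o(1)}$. ∎

**7. Optimality of the Estimators.** For a class $\mathcal F'\subset\mathcal F$ let

$$\mathcal R_n(\mathcal F')=\inf_{\hat G_n}\ \sup_{f\in\mathcal F',\,G\in\mathcal G}E\,d^q(\hat G_n,G).$$

The infimum is over all estimators based on $Y_1,\dots,Y_n$, and they may use $P$.

THEOREM 5. *For either metric and every $q>0$:*

*(i) $\mathcal R_n(\mathcal F)\ge c\,\psi_n^q$ for every $P$;*

*(ii) $\mathcal R_n(\{f\equiv1\})\ge c\,\psi_n(1)^q$ for every $P$;*

*(iii) $\mathcal R_n(\mathcal F_\beta^{\log})\ge n^{-o(1)}\psi_n(s)^q$ for $P$ and $s$ as in Theorem 4(ii).*

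Thus Theorems 1 and 4(i) give the exact order of the minimax risk, and Theorem 4(ii) gives its exact exponent.

*Proof.* Let $w\in[w^\circ/2,1]$, $\delta=\delta(w)$, $\ell=\ell(w)$ and $a\le a'\le1$. Suppose there are laws $\pi,\pi'$ on $\{0\}\cup[a',1]$ with

$$H(\pi*P,\pi'*P)\le\delta,\qquad\theta(\pi')-\theta(\pi)=w/2. \tag{7.1}$$

We show that the minimax risk over functions $f$ with values in $[a',1]$ is then at least $c(w/m)^q$.

Choose a law $\pi''$ on $\{0,1\}$ with $\theta(\pi'')=1-(\theta(\pi)+\theta(\pi'))/2$. For $0\le t\le1/2$ put

$$\pi^{(t)}=\tfrac14(\pi+\pi')+\tfrac12\pi''+\tfrac t2(\pi'-\pi).$$

This is a probability measure with $\theta(\pi^{(t)})=1/2+tw/4$. Using $\pi^{(0)}\ge(\pi+\pi')/4$ and $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$, we get

$$\chi^2(\pi^{(t)}*P\,\|\,\pi^{(0)}*P)\le2t^2\delta^2. \tag{7.2}$$

Take $M=\lfloor m/\ell\rfloor^k$ cubes with disjoint interiors, each made of $\ell^k$ column bases. Let $\phi_1,\dots,\phi_M$ be the rescalings to these cubes of a fixed smooth function $\phi\ge0$, with maximum 1 and compact support in $(0,1)^k$. For $\tau\in\{0,1\}^M$ put $\phi_\tau=\sum_l\tau_l\phi_l$ and

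$$g_\tau=\frac{\lceil m/2\rceil-1/2}{m}+\frac{\varepsilon w}{4m}\phi_\tau .$$

Since $w/m\le(\ell/m)^\gamma$, the corresponding fragments $G_\tau$ belong to $\mathcal G$ if $\varepsilon\le1/2$ is a small enough constant. All their edges lie in one layer of pixels. The covered fraction of the pixel of this layer in column $j$ is $\theta(\pi^{(t_j)})$, where $t_j\le\varepsilon$ is the mean of $\varepsilon\phi_\tau$ over $D_j$.

In that pixel, the first coordinate of $X_i$ has a continuous distribution given $X_i\in G_\tau$. By the quantile transformation we can define $f_\tau$ there, as a monotone function of the first coordinate with values in $[a',1]$, so that $f_\tau(X_i)I\{X_i\in G_\tau\}$ has law $\pi^{(t_j)}$. Outside the layer set $f_\tau=1$.

Let $\mathbb P_\tau$ be the law of the data. If $\tau'$ is obtained from $\tau$ by changing one 0 to 1, only $\ell^k$ observations change their law. By (7.2) and (3.2), the Kullback divergence satisfies

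$$K(\mathbb P_{\tau'},\mathbb P_\tau)\le2\varepsilon^2\delta^2\ell^k\le2^{k+1}\varepsilon^2A. \tag{7.3}$$

Let $d=d_1$. Given an estimator, let $G_{\hat\tau}$ be a nearest set of the family, and let $D\in[0,1]$ be the fraction of coordinates in which $\hat\tau$ differs from $\tau$. The triangle inequality gives $d_1(\hat G_n,G_\tau)\ge cDw/m$. For small $\varepsilon$, (7.3) and Pinsker's inequality bound the total variation distance between neighbouring laws by $1/2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) then gives $\max_\tau E_\tau D\ge1/4$. Hence $\max_\tau E_\tau D^q\ge4^{-\max(q,1)}$.

Let $d=d_\infty$. Keep only $\tau=0$ and the $M$ unit vectors. The corresponding sets are at mutual distance at least $\varepsilon w/(4m)$, as one sees from the tops of the bumps. By (3.2), $\log M\ge c\log n$, so (7.3) is at most $(\log M)/10$ for small $\varepsilon$. By the multiple testing bound (Tsybakov (2009), Theorem 2.5), every estimator errs by at least half that distance, under one of these hypotheses, with probability at least $c$. This proves the claim for both metrics.

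For (i), take $a'=a$ and $w=w_n$. By (3.1) there is a pair at Hellinger distance at most $\delta$ with $\theta(\pi')-\theta(\pi)\ge w/2$. Moving $\pi'$ towards $\pi$ gives (7.1).

For (ii), take $a'=1$, $w=w^\circ$ and the Bernoulli laws used in (2.1).

For (iii), fix $s'\in(s,1)$, and take $w=m\psi_n(s')=\delta^{s'}$ and $a'=1-L_1(7\log n)^{-\beta}$. Apply (5.5) with $a'$ in place of $a$, with $\alpha^*=2$ and with $r$ as in (6.3). Since now $e^\kappa\le4/(1-a')$, both terms in the parentheses are at most $\delta^{-s+o(1)}$. The modulus for $\{0\}\cup[a',1]$ is therefore at least $\delta^{s+o(1)}\ge w$, and (7.1) follows as before.

It remains to make $f_\tau$ continuous. Extend it by 1 outside the cube and convolve it with a smooth probability kernel of width $n^{-3}$. The new function has modulus of continuity at most $\min(1-a',Cn^3t)$. Considering $t\ge n^{-6}$ and $t<n^{-6}$ separately shows that it belongs to $\mathcal F_\beta^{\log}$.

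On each pixel $f_\tau$ is a monotone function of one coordinate, so the smoothing changes it by $O(mn^{-3})$ in $L_1$. For Gaussian noise this changes $\mathbb P_\tau$ by $O(mn^{-2})=o(1)$ in total variation. The lower bounds for $E_\tau D$ and for the error probability therefore persist. Letting $s'\downarrow s$ completes the proof. ∎

**8. Concluding Remarks.**

1. The noise must be identically distributed for these results to hold. Suppose a horizontal edge covers the fraction $a$ of one layer of pixels, with $f=1$ and no noise in that layer. The observations there are Bernoulli with parameter $a$. They have the same law if the layer is fully covered, $f=a$ there, and the noise in the layer is centred Bernoulli. So if the unknown zero-mean noise law may vary between pixels, as in Tsybakov (1994), no estimator improves on the order $n^{-1/N}$ without the design points.

2. Continuity of $f$ without a uniform modulus does not help. By Lusin's theorem, for each $n$ the maximal risk of an estimator over continuous $f\in\mathcal F$ equals its maximal risk over $\mathcal F$.

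3. We have treated only boundary fragments of known smoothness. In Theorem 2(ii), apart from the Cauchy law, and in Theorem 2(iii), equation (3.1) determines the minimax risk up to constants, but we have evaluated it only to the accuracy displayed. Theorem 3 asserts adaptation to that same accuracy.

## REFERENCES

BERKSON, J. (1950). Are there two regressions? *J. Amer. Statist. Assn.* **45**, 164–180.

CAI, T. T. and JIN, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing, *Ann. Statist.* **38**, 100–145.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II, *Ann. Statist.* **19**, 633–667.

GUGUSHVILI, S., VAN ES, B. and SPREIJ, P. (2011). Deconvolution for an atomic distribution: rates of convergence, *J. Nonparametr. Statist.* **23**, 1003–1029.

HALL, P. and RAIMONDO, M. (1997). Approximating a line thrown at random onto a grid, *Ann. Appl. Probab.* **7**, 648–665.

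HALL, P. and RAIMONDO, M. (1998). On global performance of approximations to smooth curves using gridded data, *Ann. Statist.* **26**, 2206–2217.

KIM, K. and OHN, I. (2026). Rate-optimal neural boundary detection from unlabeled noisy images, arXiv:2606.00715.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction*, Lecture Notes in Statistics **82**, Springer, New York.

LI, M. and GHOSAL, S. (2017). Bayesian detection of image boundaries, *Ann. Statist.* **45**, 2190–2217.

NEUMANN, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution, *J. Nonparametr. Statist.* **7**, 307–330.

POLYANSKIY, Y. and WU, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616, version of January 2021.

ROBERTS, L. G. (1962). Picture coding using pseudo-random noise, *IRE Trans. Inform. Theory* **8**, 145–154.

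TREFETHEN, L. N. (2020). Quantifying the ill-conditioning of analytic continuation, *BIT Numer. Math.* **60**, 901–915.

TSYBAKOV, A. B. (1994). Multidimensional change-point problems and boundary estimation. In *Change-point Problems*, IMS Lecture Notes – Monograph Series **23**, 317–329.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

WU, Y. and YANG, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen, *Ann. Statist.* **47**, 857–883.
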